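# Near-Quadratic Lower Bounds for Reasoning about Possibilistic and Lower Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella showed that satisfiability in their logic of expectation is NP-complete for probability measures, sets of probability measures, belief functions, and possibility measures. We prove limits on how far this result can be sharpened. For possibility measures, every language in $\mathrm{NTIME}(n^2)$ reduces to the satisfiability problem in quasilinear time. It follows, with no unproved assumption, that for every $\epsilon>0$ neither satisfiability nor validity can be recognized in nondeterministic time $O(n^{2-\epsilon})$, and that no many-one reduction to propositional satisfiability runs in that time. For sets of probability measures, we obtain the same time lower bound for deterministic multitape Turing machines. If each coefficient counts as one symbol, formulas with $s$ symbols can be decided in time $2^{O(s^2)}$ for possibility and $2^{O(s)}$ for the other three representations, up to factors polynomial in the bit length. The exponent 2 is optimal under the Satisfiability Hypothesis of Stearns and Hunt. Finally, we show that possibility models need $\Theta(s^2/\log s)$ worlds in the worst case, and that, with binary coefficients, translating expectation into likelihood requires an exponential blowup for both belief and possibility.

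## 1. Introduction

Expectation can be defined for many representations of uncertainty other than probability. Halpern and Pucella [2007] (henceforth HP) gave a single propositional logic for reasoning about it, and interpreted the logic over probability measures, sets of probability measures, belief functions, and possibility measures. Their logic extends the logics of likelihood studied by Fagin, Halpern, and Megiddo [1990] and by Halpern and Pucella [2002]. In all four cases, HP prove that satisfiability is NP-complete. They conclude that reasoning about expectation is no harder than propositional reasoning.

That conclusion holds up to polynomial factors. It is natural to ask whether those factors can be removed. The models that HP construct may have quadratically many worlds, but a model is only one kind of certificate. Perhaps some other certificate can be checked in nearly linear time, as a truth assignment can. Perhaps expectation formulas can be turned into propositional formulas in nearly linear time.

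For possibility measures, we show that neither is the case. Every language in $\mathrm{NTIME}(n^2)$ reduces to satisfiability in quasilinear time, and the reduction produces only conjunctions of equations with small coefficients. Consequently, satisfiability is not in $\mathrm{NTIME}(n^{2-\epsilon})$ for any $\epsilon>0$. This bound is unconditional, places no restriction on space, and holds for random-access machines. Since propositional satisfiability is in nondeterministic quasilinear time, reasoning about possibilistic expectation is provably harder than propositional reasoning in this measure.

The reason is that a formula of size about $n$ can force a possibility measure to store an $n\times n$ table of bits. One equation makes all the entries of a row definite, and one further equation compares two whole rows.

For sets of probability measures, a different construction simulates deterministic quadratic time. There, two real numbers suffice to pass a word of $n$ bits from one measure to another. This gives an unconditional lower bound of $n^{2-\epsilon}$ for deterministic multitape Turing machines.

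We then consider the length $|f|$ used by HP, in which a coefficient is a single symbol. Up to factors polynomial in the bit length, three of the four logics can be decided in time $2^{O(|f|)}$. For possibility we obtain $2^{O(|f|^2)}$. The exponent 2 cannot be lowered unless 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^{1-\epsilon})}$ for some $\epsilon>0$. We also show that HP's bound on the number of worlds can be improved by exactly a logarithmic factor for possibility. Lastly, a short argument answers their question of whether the exponential translation from expectation to likelihood can be avoided: with binary coefficients, it cannot.

As far as we know, earlier work on logics of this kind classifies them up to polynomial reductions [Kokkinis 2017; Ibeling et al. 2023] or by structural parameters [Ganian et al. 2025], and gives no unconditional superlinear time bound for the NP-complete cases. For propositional satisfiability, the known bounds of the form $n^{1+\epsilon}$ restrict space as well as time (see Williams [2007]). Grandjean [1990] showed that an NP-complete problem about automata is not in deterministic linear time on Turing machines. Adachi, Iwata, and Kasai [1984] obtained polynomial lower bounds for games in P by combining efficient reductions with a hierarchy theorem, and we follow that strategy. NP-complete problems with polynomial lower bounds can be manufactured from bounded halting problems. Our point is that such bounds hold for HP's logic as it stands.

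Several ingredients of the simulations are also borrowed. Processing many bits at once inside long numbers goes back to Pratt and Stockmeyer [1976], and is used for bit-vector logics by Kovásznai, Fröhlich, and Biere [2016]. Checking a computation by sorting or routing is familiar from Gurevich and Shelah [1989] and Polishchuk and Spielman [1994]. Our time stamps are those of Blum et al. [1994]. What is new is the way in which expectation formulas store and move the data.

Section 2 reviews the logic. Section 3 shows how possibilistic expectation describes tables. Section 4 proves the unconditional lower bounds, Section 5 treats exponential-time decision procedures, and Section 6 treats the size of models and translations. The longer proofs are collected in the appendix.

## 2. The Logic of Expectation

### 2.1 Syntax and Semantics

A *propositional gamble* is an expression $\gamma=b_1\varphi_1+\cdots+b_k\varphi_k$, where the $b_i$ are integers and the $\varphi_i$ are propositional formulas, read as indicator functions. An *expectation formula* is a Boolean combination of inequalities
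$$a_1e(\gamma_1)+\cdots+a_ke(\gamma_k)\ge b$$
with integer coefficients. It is a *likelihood formula* if $e$ is applied only to propositional formulas. This is HP's language $\mathcal L^{QU}$, with $e$ written for $\ell$.

The meaning of $e(\gamma)$ depends on the class of structures.

- In $\mathcal M^{prob}$, it is the expectation $E_\mu(\gamma)$ under a probability measure $\mu$.
- In $\mathcal M^{lp}$, it is $\inf_{\mu\in\mathcal P}E_\mu(\gamma)$, for a nonempty set $\mathcal P$ of probability measures.
- In $\mathcal M^{bel}$ and $\mathcal M^{poss}$, it is $x_1+\sum_{i<r}(x_{i+1}-x_i)\,\nu(\gamma>x_i)$. Here $x_1<\cdots<x_r$ are the values of $\gamma$, and $\nu$ is a belief function or a possibility measure, respectively.

We write $\mathrm{SAT}^{prob}$, $\mathrm{SAT}^{lp}$, $\mathrm{SAT}^{bel}$, and $\mathrm{SAT}^{poss}$ for the four satisfiability problems.

Merging worlds that agree on the propositions of a formula does not change the value of any of its terms. We may therefore take the worlds to be the finite set $\Omega$ of truth assignments to those propositions. We may also take $\mathcal P$ to be closed, so that infima and suprema over $\mathcal P$ are attained.

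A belief function on $\Omega$ is given by a probability distribution, its *mass function*, on the nonempty sets $U\subseteq\Omega$. The value of $e(\gamma)$ is then the average of $\min_U\gamma$ under that distribution (see the appendix of HP).

A possibility measure is given by numbers $\mathrm{Poss}(w)\in[0,1]$ whose maximum is 1, with $\mathrm{Poss}(U)=\max_{w\in U}\mathrm{Poss}(w)$ and $\mathrm{Poss}(\varnothing)=0$. Its *cuts* are the sets $\Omega_\alpha=\{w:\mathrm{Poss}(w)\ge\alpha\}$, for $0<\alpha\le1$. Since $\max_{\Omega_\alpha}\gamma>x$ exactly when $\alpha\le\mathrm{Poss}(\gamma>x)$, we have
$$e(\gamma)=\int_0^1\max_{w\in\Omega_\alpha}\gamma(w)\,d\alpha. \tag{1}$$

### 2.2 Measuring Formulas and Computations

We use two measures of a formula $f$. Its *length* $|f|$ counts every coefficient and every primitive proposition as one symbol. Its *bit length* is its size as an input string, with coefficients and subscripts written in binary. The letter $n$ always denotes the bit length of an input.

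The classes DTIME and NTIME refer to multitape Turing machines and ignore constant factors. We write $\tilde O(t)$ for $t(\log t)^{O(1)}$. A *quasilinear reduction* is a many-one reduction computable in deterministic time $\tilde O(n)$. The symbol $\oplus$ denotes bitwise exclusive or.

We use the following standard results.

**F1.** For $0<\epsilon<1$, we have $\mathrm{DTIME}(n^2)\not\subseteq\mathrm{DTIME}(n^{2-\epsilon})$ and $\mathrm{NTIME}(n^2)\not\subseteq\mathrm{NTIME}(n^{2-\epsilon})$ [Hennie and Stearns 1966; Seiferas et al. 1978].

**F2.** For $c\ge1$, a language accepted in time $\tilde O(n^c)$ by a nondeterministic random-access Turing machine is in $\mathrm{NTIME}(\tilde O(n^c))$. The case $c=1$ is due to Gurevich and Shelah [1989], and the others follow by padding.

**F3.** Propositional satisfiability is in $\mathrm{NTIME}(\tilde O(n))$. Moreover, for a fixed machine running in time $\tilde O(n)$, one can compute in time $\tilde O(n)$ a propositional formula $\chi(y,z)$ such that the machine accepts $y\in\{0,1\}^n$ iff $\chi(y,z)$ holds for some $z$ [Schnorr 1978; Cook 1988].

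**F4.** Every permutation of $\{0,\ldots,2^m-1\}$ is a composition $\rho_1\circ\cdots\circ\rho_{2m-1}$, where $\rho_l$ exchanges some of the pairs $\{v,v\oplus2^{|m-l|}\}$ and fixes all other points. Such a decomposition can be found in time polynomial in $2^m$ [Beneš 1965].

We also use the facts that integers can be multiplied in quasilinear time and that linear programs can be solved in polynomial time.

## 3. Expressive Power

### 3.1 Describing Tables

Let $K=2^d$, with $d\ge1$. Take *index propositions* $u_0,\ldots,u_{d-1}$ and *data propositions* $p_1,\ldots,p_R$, and put
$$\lambda=\sum_{t<d}2^tu_t.$$
Let $\varphi$ be a formula in these propositions. A *$\varphi$-table* is a sequence $w_0,\ldots,w_{K-1}$ of truth assignments to them such that $w_j\models\varphi$ and $\lambda(w_j)=j$. We think of $w_j$ as column $j$ of the table.

To name the columns cheaply, take a proposition $c_\sigma$ for every binary string $\sigma$ of length at most $d$. Let $\theta$ assert $c_\sigma$ for the empty string and, for each $\sigma$ of length less than $d$,
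$$c_{\sigma0}\Leftrightarrow(c_\sigma\land\neg u_{|\sigma|})\qquad\text{and}\qquad c_{\sigma1}\Leftrightarrow(c_\sigma\land u_{|\sigma|}).$$
Write $c_j$ for the proposition indexed by the $d$ bits of $j$, least significant first. The formula $\theta$ has length $O(K)$. Wherever it holds, $c_j$ is true iff $\lambda=j$.

Divide the data propositions into $\lceil R/d\rceil$ groups of at most $d$. The *numeral* of a group $p_{i_0},p_{i_1},\ldots$ is the gamble $\beta=\sum_t2^tp_{i_t}$. Let $\mathrm{Tab}(\varphi)$ be the conjunction of the following equations.

- **T1.** $e(\neg(\varphi\land\theta))=0$.
- **T2.** $Ke(c_j)=K-j$, for $0\le j<K$.
- **T3.** $e(K\lambda+\beta)+e(K\lambda-\beta)=K(K-1)$, for the numeral $\beta$ of each group.

Its length is $O(|\varphi|+K+R)$. Roughly speaking, T2 gives each column its own interval of cuts, and T3 says that the worlds seen for that column during the interval agree on their data.

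To read the table, we use further propositions $g_0,g_1,\ldots$, called *flags*. A *digit* is a gamble in the index and data propositions all of whose values lie in $\{0,\ldots,K-1\}$. Write $\gamma[\chi]$ for the result of conjoining $\chi$ to every formula in $\gamma$. Define the terms
$$Z_{r,j}=e(c_j)-e(c_j\land g_r),$$
$$\mathrm{Read}_r(\gamma)=e(2K\lambda+Kg_r+\gamma[\neg g_r])-e(2K\lambda+Kg_r).$$

**Lemma 3.1.**

*(a) Every possibility structure satisfying $\mathrm{Tab}(\varphi)$ determines a $\varphi$-table $w_0,\ldots,w_{K-1}$ with the following property. If $r$ is such that $Z_{r,j}\le1/K$ for all $j$, then, for every digit $\gamma$,*
$$\mathrm{Read}_r(\gamma)=\sum_{j<K}Z_{r,j}\,\gamma(w_j).$$

*(b) Given a $\varphi$-table, finitely many flags, and numbers $z_{r,j}\in[0,1/K]$, some possibility structure satisfies $\mathrm{Tab}(\varphi)$, determines that table, and has $Z_{r,j}=z_{r,j}$.*

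*Proof.* See Appendix A.1. ∎

If $Z_{r,j}=K^{-j-1}$, then $\mathrm{Read}_r(\gamma)$ is the number whose base-$K$ digits are $\gamma(w_0),\ldots,\gamma(w_{K-1})$. A second flag can carry the same weights in a different order. After $K$ equations have fixed that order, it can be used for every row of the table.

### 3.2 Describing Constraints on a Cube

A *cube system* of dimension $m$ has unknown functions $x_1,\ldots,x_q:\{0,\ldots,2^m-1\}\to\{0,1\}$ and three kinds of constraints.

- A *local condition* is a propositional formula $\psi$ in the $m$ bits of $v$ and the values $x_1(v),\ldots,x_q(v)$. It must hold for every $v$.
- A *link* $(a,b,t)$ requires that $x_a(v)=x_b(v\oplus2^t)$ for every $v$.
- A *pin* prescribes the value of an unknown at a point.

The *weight* $S$ of the system is $m+q+|\psi|$ plus the number of links. Pins are not counted.

The next result describes such a system by a formula whose size is about the square root of the size of the cube.

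**Proposition 3.2.** *Consider a cube system of dimension $m$ and weight $S$, and let $1\le d\le m$. In each case below, there is a conjunction $f$ of expectation equations that is satisfiable in $\mathcal M^{poss}$ iff the system has a solution.*

*(a) If $m=2d$ and the pins prescribe exactly $x_1(0),\ldots,x_1(2^d-1)$, then $f$ has coefficients of $O(d)$ bits and can be computed in time $2^dS^{O(1)}$.*

*(b) If each unknown is pinned everywhere or nowhere, then $|f|=O(2^d+(2^{m-d}+d)S)$, the coefficients have $O(d2^d)$ bits, and $f$ can be computed in time polynomial in $2^m$ and $S$.*

*Proof.* See Appendix A.1. ∎

Links connect only neighboring points of the cube. By F4, this is enough to move data anywhere.

**Lemma 3.3.** *Let $\vec x$ and $\vec y$ be $L$-tuples of unknowns. By adding $O(mL)$ to the weight, we can require that $\vec y=\vec x\circ\tau$ for some permutation $\tau$ of the cube. By also pinning $2m-1$ of the new unknowns everywhere, we can prescribe $\tau$.*

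*Proof.* Put $\vec x_0=\vec x$ and $\vec x_{2m-1}=\vec y$, and introduce tuples $\vec x_l$ in between. For $1\le l\le2m-1$, introduce a tuple $\vec x'_{l-1}$ and an unknown $s_l$, with links requiring
$$\vec x'_{l-1}(v)=\vec x_{l-1}(v\oplus2^{|m-l|}),\qquad s_l(v)=s_l(v\oplus2^{|m-l|}).$$
Require locally that $\vec x_l(v)$ equal $\vec x'_{l-1}(v)$ if $s_l(v)=1$, and $\vec x_{l-1}(v)$ otherwise. This says that $\vec x_l=\vec x_{l-1}\circ\rho_l$, where $s_l$ marks the pairs that $\rho_l$ exchanges. Both claims now follow from F4. ∎

## 4. Unconditional Lower Bounds

Both of our simulations describe a computation by listing its reads and writes. Consider a machine with $k$ one-way infinite tapes, which idles once it has accepted. We regard its state and head positions as the content of cell 0 of an extra tape, numbered 0. A *record* is a triple consisting of an address, a content, and a time.

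A *log* for $T$ steps assigns two records, $\mathrm{in}_\kappa(v)$ and $\mathrm{out}_\kappa(v)$, to each tape $\kappa\in\{0,\ldots,k\}$ and each position $0\le v<2T$. It must satisfy three conditions.

- **L1.** If $v<T$, then $\mathrm{out}_\kappa(v)$ has address $v$, time $v$, and the initial content of cell $v$ of tape $\kappa$. The record $\mathrm{in}_\kappa(v)$ is unrestricted.
- **L2.** If $v\ge T$, then $\mathrm{in}_\kappa(v)$ has time less than $v$, and $\mathrm{out}_\kappa(v)$ has time $v$. Both have address 0 if $\kappa=0$. Otherwise, both have the address of head $\kappa$, as given by $\mathrm{in}_0(v)$. The contents of the out-records result from those of the in-records by a step of the machine. If $v=2T-1$, the resulting state is accepting.
- **L3.** For each $\kappa$, the list of in-records is a rearrangement of the list of out-records.

**Lemma 4.1.** *The machine accepts its input within $T$ steps iff there is a log for $T$ steps.*

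*Proof.* See Appendix A.2. ∎

### 4.1 Lower Bounds for Possibility Measures

**Theorem 4.2.** *Every language in $\mathrm{NTIME}(n^2)$ has a quasilinear reduction to $\mathrm{SAT}^{poss}$. The formulas produced are conjunctions of equations with coefficients of $O(\log n)$ bits.*

*Proof.* We may assume that inputs are binary. Fix a nondeterministic machine that accepts the language in $cn^2$ steps, where $c\ge1$. Given an input of length $n$, take the least $d$ such that $T=2^{2d-1}\ge cn^2$, and put $m=2d$. Then $n\le2^d=O(n)$.

We construct a cube system of dimension $m$ that has a solution iff there is a log for $T$ steps. Its points are the $2T$ positions. Pin $x_1(0),\ldots,x_1(2^d-1)$ to the input, padded with zeros. A record has $O(m)$ bits, so $O(m)$ further unknowns hold all the records at a position.

Conditions L1 and L2 involve only equality, comparison, and addition of $\pm1$ on $m$-bit numbers, together with the fixed transition table. The initial content of cell $v$ of the input tape is $x_1(v)$ if $v<n$, and blank otherwise. Thus L1 and L2 form a local condition of length $m^{O(1)}$. Lemma 3.3 expresses L3 with additional weight $O(m^2)$.

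The system has weight $(\log n)^{O(1)}$. Once $n$ is known, everything but the pins can be written down in time $(\log n)^{O(1)}$. The result follows from Lemma 4.1 and Proposition 3.2(a). ∎

**Corollary 4.3.** *Let $0<\epsilon<1$.*

*(a) Neither satisfiability nor validity in $\mathcal M^{poss}$ can be recognized in nondeterministic time $O(n^{2-\epsilon})$, even by a random-access Turing machine.*

*(b) No many-one reduction from $\mathrm{SAT}^{poss}$ to propositional satisfiability runs in time $O(n^{2-\epsilon})$.*

*(c) No sound proof system for $\mathcal M^{poss}$ whose proofs can be checked in quasilinear time has proofs of bit length $O(n^{2-\epsilon})$ for all valid formulas.*

*Proof.* If satisfiability could be recognized in the stated time, Theorem 4.2 and F2 would give $\mathrm{NTIME}(n^2)\subseteq\mathrm{NTIME}(n^{2-\epsilon/2})$. This contradicts F1.

For validity, fix a universal nondeterministic machine that simulates each nondeterministic machine with a constant-factor slowdown [Book et al. 1970]. Let $D$ consist of the padded machine codes $\xi$ for which the universal machine can find, within $|\xi|^2$ of its own steps, an accepting run of the coded machine on $\xi$. Then $D\in\mathrm{NTIME}(n^2)$.

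By Theorem 4.2, the complement of $D$ has a quasilinear reduction to validity. If validity could be recognized in the stated time, some nondeterministic multitape machine would accept the complement of $D$ in time $O(n^{2-\epsilon/2})$. A sufficiently long code for that machine would belong to $D$ iff it did not. This proves (a).

Part (b) follows from (a) and F3. Part (c) follows from (a), since a machine can guess a proof and check it. ∎

### 4.2 Lower Bounds for Sets of Probability Measures

With a set of probability measures, we can devote one measure to each position of a log. The difficulty is that a measure may mix several different records, while a formula sees only averages.

We deal with this by transmitting an integer $N$ together with $N^2$. A random variable with mean $N$ and second moment $N^2$ is constant. So if one measure writes a definite word, the measure that reads it sees the same definite word. If the machine is deterministic, that measure then writes definite words in its turn.

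**Theorem 4.4.** *Every language in $\mathrm{DTIME}(n^2)$ has a quasilinear reduction to $\mathrm{SAT}^{lp}$. Consequently, $\mathrm{SAT}^{lp}\notin\mathrm{DTIME}(n^{2-\epsilon})$ for $0<\epsilon<1$.*

*Proof.* See Appendix A.2. ∎

## 5. Decision Procedures

We now turn to upper bounds. Recall that $|f|$ does not take the size of coefficients into account, whereas $n$ does.

**Theorem 5.1.**

*(a) $\mathrm{SAT}^{prob}$, $\mathrm{SAT}^{lp}$, and $\mathrm{SAT}^{bel}$ can be decided in time $2^{O(|f|)}n^{O(1)}$.*

*(b) $\mathrm{SAT}^{poss}$ can be decided in time $2^{O(|f|^2)}n^{O(1)}$. For likelihood formulas, time $2^{O(|f|\log|f|)}n^{O(1)}$ suffices.*

*(c) $\mathrm{SAT}^{poss}\in\mathrm{NTIME}(\tilde O(n^3))$.*

*Proof.* See Appendix A.3. ∎

These bounds limit the possible extensions of Theorem 4.2. Replacing $n^2$ there by $n^{2+\epsilon}$ would imply $\mathrm{NTIME}(n^{2+\epsilon})\subseteq\mathrm{DTIME}(2^{\tilde O(n^2)})$. Hardness of any of the other three problems for $\mathrm{NTIME}(n^{1+\epsilon})$ under quasilinear reductions would put that class inside $\mathrm{DTIME}(2^{\tilde O(n)})$.

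The next theorem accounts for the square in part (b). Unlike Theorem 4.2, it uses long coefficients.

**Theorem 5.2.** *Given a 3-CNF formula with $M\ge2$ clauses, one can compute in polynomial time a conjunction $f$ of expectation equations that is satisfiable in $\mathcal M^{poss}$ iff the given formula is satisfiable. It has length $|f|=O(\sqrt{M\log M})$ and coefficients of $\tilde O(\sqrt M)$ bits.*

*Proof.* See Appendix A.3. ∎

The *Satisfiability Hypothesis* of Stearns and Hunt [1990] says that there is no $\epsilon>0$ for which satisfiability of 3-CNF formulas with $M$ clauses can be decided in time $2^{O(M^{1-\epsilon})}$. It is compatible with algorithms running in time $2^{o(M)}$. We use it only in the following corollary.

**Corollary 5.3.** *Assume the Satisfiability Hypothesis, and let $0<\epsilon<1$. Then $\mathrm{SAT}^{poss}$ cannot be decided in time $2^{O(|f|^{2-\epsilon})}n^{O(1)}$. Nor does it have a polynomial-time reduction $f\mapsto f'$ with $|f'|=O(|f|^{2-\epsilon})$ to its own likelihood fragment, or to any of the other three satisfiability problems.*

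*Proof.* By Theorem 5.1, such a reduction would give such an algorithm, with a smaller $\epsilon$. By Theorem 5.2, such an algorithm would decide 3-CNF formulas in time $2^{O((M\log M)^{1-\epsilon/2})}$. ∎

## 6. The Size of Models and Translations

HP show that a formula satisfiable in $\mathcal M^{poss}$ has a model with at most $|f|^2$ worlds (their Theorem 6.2). The right order is slightly smaller.

**Theorem 6.1.** *Every formula $f$ satisfiable in $\mathcal M^{poss}$ has a possibility model with $O(|f|^2/\log|f|)$ worlds. There are arbitrarily long satisfiable formulas all of whose possibility models have $\Omega(|f|^2/\log|f|)$ worlds.*

*Proof.* See Appendix A.4. ∎

HP also translate expectation formulas into equivalent likelihood formulas over $\mathcal M^{bel}$ and $\mathcal M^{poss}$. In their Section 4, they leave open whether the exponential blowup is necessary. An elementary perturbation argument shows that it is. The formula below has length $O(d)$ and bit length $O(d^2)$.

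**Proposition 6.2.** *Let $d\ge2$. Every likelihood formula equivalent to $e(\sum_{t<d}2^tu_t)\ge1$ over $\mathcal M^{bel}$, or over $\mathcal M^{poss}$, contains at least $2^d-1$ distinct terms.*

*Proof.* See Appendix A.4. ∎

## 7. Conclusion

NP-completeness hides real differences between reasoning about expectation and propositional reasoning. For possibility measures, the logic of expectation provably requires nondeterministic time $n^{2-o(1)}$, so the polynomial overhead in reducing it to propositional logic cannot be removed. For sets of probability measures, the same bound holds for deterministic multitape machines.

Two questions remain. We have placed the nondeterministic time exponent of $\mathrm{SAT}^{poss}$ between 2 and 3, but have not determined it. We also have no unconditional superlinear time bound for probability measures or belief functions.

## Appendix A. Proofs

### A.1 Proofs for Section 3

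**Proof of Lemma 3.1.** Suppose first that only T1 and T2 hold. By T1, every world in a cut satisfies $\varphi\land\theta$. Put
$$I_j=\left(\frac{K-j-1}{K},\frac{K-j}{K}\right].$$
By T2, if $\alpha\in I_j$, then $\Omega_\alpha$ contains a world with $\lambda=j$ and none with $\lambda>j$. For such $\alpha$, let $H_\alpha=\{w\in\Omega_\alpha:\lambda(w)=j\}$.

A numeral $\beta$ has values between 0 and $K-1$. Hence both $K\lambda+\beta$ and $K\lambda-\beta$ attain their maxima over $\Omega_\alpha$ in $H_\alpha$. Since $\sum_{j<K}2j=K(K-1)$, equation (1) gives
$$e(K\lambda+\beta)+e(K\lambda-\beta)=K(K-1)+\int_0^1\Big(\max_{H_\alpha}\beta-\min_{H_\alpha}\beta\Big)\,d\alpha. \tag{2}$$

For (a), suppose that T3 holds as well. The integrand in (2) is nonnegative, so it vanishes almost everywhere. Because $\Omega$ is finite, $H_\alpha$ is constant for $\alpha$ just above the left endpoint of $I_j$, and this set contains $H_{\alpha'}$ for every $\alpha'\in I_j$. Every numeral is constant on it. Its worlds therefore agree on all index and data propositions. Let $w_j$ be their common assignment. This defines a $\varphi$-table.

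Now let $\gamma$ be a digit and $\alpha\in I_j$. Each of the two gambles in $\mathrm{Read}_r(\gamma)$ exceeds $2K\lambda$ by an amount between 0 and $K$. Both therefore attain their maxima over $\Omega_\alpha$ in $H_\alpha$. There are two cases.

- If $\alpha\le e(c_j\land g_r)$, some world of $H_\alpha$ satisfies $g_r$. Both maxima equal $2Kj+K$.
- Otherwise, no world of $H_\alpha$ satisfies $g_r$. The maxima are $2Kj+\gamma(w_j)$ and $2Kj$.

Since $0\le Z_{r,j}\le1/K$, the second case occurs on a subinterval of $I_j$ of length exactly $Z_{r,j}$. Applying (1) proves (a).

For (b), extend each $w_j$ by the values of the $c_\sigma$ that $\theta$ dictates. Give possibility $(K-j)/K$ to the extension in which all flags are false. Give possibility $(K-j)/K-z_{r,j}$ to the extension in which $g_r$ is the only true flag. Give all other worlds possibility 0. Then T1 and T2 hold, $Z_{r,j}=z_{r,j}$, and T3 follows from (2). The table determined by this structure is the given one. ∎

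**Proof of Proposition 3.2.** Put $K=2^d$, and write each point as $v=i+2^{m-d}j$, with $i<2^{m-d}$ and $j<K$. Take a data proposition $p_{a,i}$ for every unknown $x_a$ and every $i$. Its value in column $j$ represents $x_a(i+2^{m-d}j)$.

Let $\varphi$ contain one copy of $\psi$ for each $i$. In that copy, the low bits of $v$ are the constant bits of $i$, the high bits are the index propositions, and $x_a(v)$ is $p_{a,i}$. For each link $(a,b,t)$ with $t<m-d$ and each $i$, conjoin $p_{a,i}\Leftrightarrow p_{b,i\oplus2^t}$. In case (a), also conjoin the statement that, if all index propositions are false, the $p_{1,i}$ have their pinned values.

The $\varphi$-tables are now exactly the choices of the unknowns that satisfy the constraints handled so far. What remains are the links $(a,b,m-d+t)$ with $0\le t<d$ and, in case (b), the pins.

In both cases, $f$ contains $\mathrm{Tab}(\varphi)$ and the equations
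$$KZ_{0,0}=1,\qquad KZ_{0,j+1}=Z_{0,j}\quad(0\le j<K-1).$$
These say that $Z_{0,j}=K^{-j-1}$. Divide the values of $i$ into $\lceil2^{m-d}/d\rceil$ groups of at most $d$. For each group, let $\beta_a$ be the numeral of the corresponding propositions $p_{a,i}$. A remaining link holds iff, for every group,
$$\beta_a(w_j)=\beta_b(w_{j\oplus2^t})\quad\text{for all }j<K. \tag{3}$$

*Case (a).* For all $t<d$ and $j<K$, add the equation $Z_{t+1,j}=Z_{0,j\oplus2^t}$. For each remaining link and each group, add
$$\mathrm{Read}_0(\beta_a)=\mathrm{Read}_{t+1}(\beta_b).$$
By Lemma 3.1(a), this says that
$$\sum_jK^{-j-1}\beta_a(w_j)=\sum_jK^{-j-1}\beta_b(w_{j\oplus2^t}).$$
Finite base-$K$ expansions are unique, so this is equivalent to (3). Thus a model of $f$ yields a solution of the system. Conversely, Lemma 3.1(b) turns a solution into a model.

All coefficients have absolute value $O(K^2)$. The formula is printed by $S^{O(1)}$ loops of $O(K)$ iterations. Each iteration takes time $S^{O(1)}$, and the pins are read once, in order. This proves (a).

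*Case (b).* We use only the flag $g_0$. For each remaining link and each group, add
$$\mathrm{Read}_0(\beta_a[\neg u_t])=K^{2^t}\,\mathrm{Read}_0(\beta_b[u_t]),$$
and the same equation with $a$ and $b$ interchanged. Multiplication by $K^{2^t}$ moves the digit of column $j+2^t$ to the place of column $j$. The first equation is therefore equivalent to (3) for those $j$ whose bit $t$ is 0, and the second to (3) for the others.

For each pinned unknown $x_a$ and each group, let $b_j$ be the prescribed value of $\beta_a(w_j)$, and add
$$K^K\,\mathrm{Read}_0(\beta_a)=\sum_jK^{K-1-j}b_j.$$
Correctness follows from Lemma 3.1 as before.

The formula $\mathrm{Tab}(\varphi)$ and the equations for $Z_{0,j}$ have total length $O(K+2^{m-d}S)$. Each remaining link and each pinned unknown contributes $O(2^{m-d}+d)$ symbols. No coefficient exceeds $O(K^K)$ in absolute value, and the construction takes polynomial time. ∎

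### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Given an accepting run, let positions $T,\ldots,2T-1$ describe its steps. Only addresses below $T$ are accessed. At each step, take as in-record the latest earlier out-record with the required tape and address. On each tape this leaves $T$ out-records unused, one for each address. Use them as the in-records of the positions below $T$. The result is a log.

Conversely, consider a log, a tape, and an address $a$ that occurs on that tape. Let $v_0<\cdots<v_r$ be the positions whose out-records have address $a$. If $v_i\ge T$, then L2 and L3 show that the in-record at $v_i$ is the out-record at some $v_{i'}$ with $i'<i$. In particular, $v_0<T$. By L1, it follows that $v_0=a$ and that $v_i\ge T$ for $i\ge1$.

The out-records have distinct times, so L3 makes the in-records distinct. The map $i\mapsto i'$ is therefore injective. Since $i'<i$, induction gives $i'=i-1$. Every step thus reads what was last written to each cell that it accesses, including the cell that holds the state and head positions. By L2, the log describes an accepting run. ∎

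**Proof of Theorem 4.4.** Fix a deterministic $k$-tape machine that runs in time $O(n^2)$, and an input of length $n$.

*Grouping the tape.* As in the proof of the linear speed-up theorem [Hartmanis and Stearns 1965], group the tape cells into blocks of $n$. The resulting machine reads the scanned block and its neighbors on each tape into its state. It then writes them back as they would be after $n$ steps of the original machine, and repositions its heads. Such a round takes $O(1)$ steps.

The grouped machine is deterministic and finishes within $T=2^{m-1}=O(n)$ steps, for a suitable $m$. Its states and symbols are strings of $O(n)$ bits, and one fixed Turing machine computes its transitions in time $\tilde O(n)$. By Lemma 4.1, it suffices to express that the grouped machine has a log for $T$ steps.

Encode the address and content of a record as one integer, its *body*. Represent the record by three integers: its time, its body, and the square of its body. All three are less than $2^L$, where $L=O(n)$.

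A *line* consists of a position $v<2T$ and $6(k+1)$ integers of $L$ bits, which we call its *fields*. It is *legal* if the fields represent in-records and out-records that satisfy L1 or L2 at $v$. Given the input, legality can be checked in time $\tilde O(n)$. By F3, we can compute in time $\tilde O(n)$ a propositional formula $\varphi$, with auxiliary propositions, whose satisfying assignments restrict to exactly the legal lines. Let $\delta_v$ be the conjunction of $m$ literals saying that the position is $v$.

*The formula.* Write $\bar e(\chi)$ for $1-e(\neg\chi)$, the upper probability of $\chi$. The formula $f$ is the conjunction of four parts.

**P1.** $e(\varphi)=1$.

**P2.** For each field $X$, with bits $b_0,\ldots,b_{L-1}$ (least significant first), take fresh propositions $h_1,\ldots,h_L$, and put $h_0=\mathit{false}$. For $t<L$, require
$$e(2h_{t+1}-h_t-b_t)=0,\qquad e(-2h_{t+1}+h_t+b_t)=0.$$
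Write $h_X$ for the last proposition $h_L$ of this field.

**P3.** For each position $v$ and each field $X$, require
$$\bar e(\delta_v)=1,\qquad\bar e(\delta_v\land h_X)+\bar e(\delta_v\land\neg h_X)=1.$$
Write $Y_{X,v}$ for the term $\bar e(\delta_v\land h_X)$. Each record at each position now has a triple of such terms.

**P4.** For each tape, require that the list of triples for the in-records be a rearrangement of the list of triples for the out-records. To express this, use F4. Represent each number in an intermediate layer by the expectation of a fresh proposition. For each pair in each layer, include a disjunction saying that its two triples are either both copied or exchanged.

Part P2 has length $O(L)$, and parts P3 and P4 have length $O(Tm)$. The whole formula can be printed in time $\tilde O(n)$.

Part P2 holds iff every $\mu\in\mathcal P$ satisfies $2\mu(h_{t+1})=\mu(h_t)+\mu(b_t)$ for every field and every $t$. It therefore implies
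$$\mu(h_X)=2^{-L}E_\mu(X)\quad\text{for all }\mu\in\mathcal P. \tag{4}$$

*A log gives a model.* For each $v$, let $\mu_v$ give probability 1 to an assignment to the propositions of $\varphi$ that satisfies $\varphi$ and represents position $v$ of the log. Make the remaining propositions independent. Give the $h_t$ the probabilities dictated by P2, which lie in $[0,1]$.

By L3 and F4, the triples of the log, scaled by $2^{-L}$, can be routed through the layers of P4. Give each intermediate proposition the corresponding value as its probability, under every $\mu_v$.

Let $\mathcal P=\{\mu_v:v<2T\}$. Only $\mu_v$ gives $\delta_v$ positive probability. Hence P3 holds and $Y_{X,v}=\mu_v(h_X)$. By (4), P4 holds too. Parts P1 and P2 hold by construction.

*A model gives a log.* Let $\mathcal P$ be a closed set of measures satisfying $f$. By P3, for each $v$ there is some $\mu_v\in\mathcal P$ with $\mu_v(\delta_v)=1$. By P1, it is concentrated on legal lines with position $v$. Moreover, P3 gives
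$$\mu_v(h_X)\le Y_{X,v},\qquad\mu_v(\neg h_X)\le1-Y_{X,v}.$$
Both inequalities must be equalities, so $Y_{X,v}=2^{-L}E_{\mu_v}(X)$ by (4).

By P4, for each tape $\kappa$ there is a permutation $\tau_\kappa$ of the positions with the following property. The three fields of the in-record have the same means under $\mu_v$ as the three fields of the out-record have under $\mu_{\tau_\kappa(v)}$.

We show by induction on $v$ that all out-records are almost surely constant under $\mu_v$. For $v<T$, this follows from L1. Let $v\ge T$, fix $\kappa$, and put $v'=\tau_\kappa(v)$. The time of the in-record is almost surely less than $v$, and its mean is $v'$. Hence $v'<v$.

By the induction hypothesis, the out-record at $v'$ has a constant body $N$. Under $\mu_v$, the body of the in-record therefore has mean $N$ and second moment $N^2$, so it equals $N$ almost surely. This holds for every tape. Since the machine is deterministic, L2 makes the out-records at $v$ constant, which completes the induction.

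Let $\mathrm{out}_\kappa(v)$ be these constant records, and define $\mathrm{in}_\kappa(v)=\mathrm{out}_\kappa(\tau_\kappa(v))$. Conditions L1 and L3 hold. For $v\ge T$, each in-record has time less than $v$, and has the body that it has almost surely under $\mu_v$. So L2 holds, and we have a log.

This proves the first statement of the theorem. The second follows from F1. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** Put $s=|f|$. Let $\gamma_1,\ldots,\gamma_k$ be the gambles occurring in $f$, and let $b_i$ be the number of summands of $\gamma_i$. Then $k\le s$, $\sum_ib_i\le s$, and $|\Omega|\le2^s$.

Put $G(w)=(\gamma_1(w),\ldots,\gamma_k(w))$, and let $V$ be the product of the sets of values of the $\gamma_i$. Since $\gamma_i$ takes at most $2^{b_i}$ values, $|V|\le2^s$. Minima, maxima, and comparisons of vectors are taken coordinatewise.

We try each of the at most $2^s$ assignments of truth values to the inequalities that make $f$ true. Each gives a system of weak and strict linear inequalities in $y=(e(\gamma_1),\ldots,e(\gamma_k))$. We handle strict inequalities by giving them a common slack $\eta\in[0,1]$, maximizing $\eta$, and testing whether it is positive. It remains to describe the attainable vectors $y$.

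(a) For probability, they form the convex hull of $G(\Omega)$.

For sets of measures, as in HP, $y$ is attainable iff there are measures $\mu_1,\ldots,\mu_k$ such that $y_i=E_{\mu_i}(\gamma_i)\le E_{\mu_j}(\gamma_i)$ for all $i$ and $j$.

For belief functions, the attainable vectors form the convex hull of the vectors $\min_UG$ with $U\ne\varnothing$. A vector $v\in V$ has this form iff the set $\{w:G(w)\ge v\}$ is nonempty and $G$ has minimum $v$ on it. So these vectors can be listed in time $2^{O(s)}n^{O(1)}$.

In all three cases, we obtain a linear program of size $2^{O(s)}n^{O(1)}$.

(b) Let $V^+$ be the set of vectors $\max_UG$ with $U\ne\varnothing$. A vector $v\in V$ lies in $V^+$ iff $U_v=\{w:G(w)\le v\}$ is nonempty and $G$ has maximum $v$ on it. So $V^+$ can also be listed in time $2^{O(s)}n^{O(1)}$.

We claim that $y$ is attainable iff
$$y=\sum_{j=1}^ra_jv^j,\qquad v^1\le\cdots\le v^r\text{ in }V^+,\qquad a_j\ge0,\qquad\sum_ja_j=1, \tag{5}$$
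for some $r\le k+1$. Necessity follows from (1), because cuts are nested, and from Carathéodory's theorem. For sufficiency, note that the sets $U_{v^j}$ are nested, and put
$$\mathrm{Poss}(w)=\sum_{j:\,w\in U_{v^j}}a_j.$$
For $a_{j+1}+\cdots+a_r<\alpha\le a_j+\cdots+a_r$, the cut $\Omega_\alpha$ is $U_{v^j}$. Thus (1) gives $y$.

There are $2^{O(s^2)}$ chains to try in (5), and each gives a linear program of polynomial size.

For a likelihood formula, $V^+\subseteq\{0,1\}^k$. Every chain lies in one of the $k!$ maximal chains of $\{0,1\}^k$, so it suffices to try their intersections with $V^+$.

(c) By F2, we may use random access. Guess the truth values of the inequalities, a number $r\le k+1$, and $k$ worlds for each $j\le r$. Let $v^j$ be the maximum of $G$ over the worlds guessed for $1,\ldots,j$. These vectors form a chain in $V^+$, and every chain in (5) arises in this way. There are $O(n^2)$ worlds, and evaluating $G$ at one of them takes time $\tilde O(n)$.

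We are left with a linear program in $a_1,\ldots,a_r,\eta$ that has $O(n)$ rows. An inequality of $f$ of bit length $\ell$ gives a row with entries of $O(\ell)$ bits, and these lengths sum to at most $n$. The other rows have entries in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, an optimal vertex can be written with numerators and a common denominator of $O(n\log n)$ bits. Guess such a point, and check that it is feasible with $\eta>0$. This takes $O(n^2)$ arithmetic operations on numbers of $\tilde O(n)$ bits. ∎

**Proof of Theorem 5.2.** By repeating literals and clauses, arrange that there are $2^{m-2}$ clauses of exactly four literals, where $2^m\le8M$. Identify the occurrences of literals with the points of the cube, so that the four occurrences in a clause differ only in their two lowest bits.

Let $\tau$ be a permutation whose cycles are the sets of occurrences of the individual variables. A truth assignment is then the same thing as a function $x$ with $x=x\circ\tau$. Lemma 3.3 expresses this condition with weight $O(m)$.

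Pin an unknown $z$ so that $z(v)=1$ iff occurrence $v$ is negated. With $O(1)$ further unknowns and two links, require for all $v$ that
$$y(v)=x(v)\oplus z(v),\qquad y'(v)=y(v)\lor y(v\oplus1),\qquad y'(v)\lor y'(v\oplus2)=1.$$
These conditions say that every clause contains a true literal.

The system has weight $O(m)$. Apply Proposition 3.2(b) with $d=\lceil(m+\log_2m)/2\rceil$. This gives $|f|=O(\sqrt{m2^m})=O(\sqrt{M\log M})$, with coefficients of $O(d2^d)=\tilde O(\sqrt M)$ bits. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 6.1.** For the upper bound, use the notation of the proof of Theorem 5.1, and take a representation (5) of the vector $y$ of a model.

For each $i$ and each distinct value among $v^1_i,\ldots,v^r_i$, take the first $j$ at which that value occurs, and choose a world of $U_{v^j}$ where $\gamma_i$ attains it. Let $W$ be the set of chosen worlds. Since the sets $U_{v^j}$ are nested, $G$ still has maximum $v^j$ on $W\cap U_{v^j}$ for every $j$. The construction following (5), restricted to $W$, is therefore a model of $f$. Moreover,
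$$|W|\le\sum_i\min(s+1,2^{b_i}).$$
The gambles with $b_i\le\frac12\log_2s$ contribute at most $s^{3/2}$ in total. There are at most $2s/\log_2s$ others. Hence $|W|=O(s^2/\log s)$.

For the lower bound, let $K=2^d$. Choose $\lfloor K/d\rfloor$ mutually exclusive satisfiable formulas $\chi_i$, each a conjunction of $d$ literals over $d$ new propositions. Let $f$ consist of T1 with $\varphi=\mathit{true}$, of T2, and of the equations
$$e(2\lambda+\chi_i)=K\quad\text{for all }i.$$
Then $|f|=\Theta(K)$. In the notation of the proof of Lemma 3.1,
$$e(2\lambda+\chi_i)=K-1+\int_0^1\max_{H_\alpha}\chi_i\,d\alpha.$$
Every model must therefore contain, for every $i$ and $j$, a world that satisfies $\chi_i$ and has $\lambda=j$. These $K\lfloor K/d\rfloor$ worlds are distinct.

Conversely, take one such world for each pair $(i,j)$, make it satisfy $\theta$, and give it possibility $(K-j)/K$. The result is a model of $f$. ∎

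**Proof of Proposition 6.2.** Put $K=2^d$. Use the worlds $0,\ldots,K-1$, with $\lambda(j)=j$ and all propositions other than the $u_t$ false. Suppose that an equivalent likelihood formula has fewer than $K-1$ distinct terms. Each term names a set of worlds. In each case, we find two structures that agree on the named sets but disagree on $e(\lambda)\ge1$.

For possibility, choose $1=\mathrm{Poss}(0)>\mathrm{Poss}(1)>\cdots>\mathrm{Poss}(K-1)>0$ so that
$$e(\lambda)=\sum_{j\ge1}\mathrm{Poss}(j)=1.$$
The possibility of a nonempty set is that of its least element. Some $j\ge1$ is the least element of no named set. Decreasing $\mathrm{Poss}(j)$ slightly leaves the values of the named sets unchanged and makes $e(\lambda)<1$.

For belief, consider the mass functions that are positive on every nonempty set. They form a convex set on which $e(\lambda)$ comes arbitrarily close to both 0 and $K-1$. So one of them has
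$$e(\lambda)=\sum_{j=1}^{K-1}\mathrm{Bel}(\lambda\ge j)=1.$$
One of the $K-1$ sets in this sum is not named. Decrease its belief slightly, and keep the belief of every other set fixed. By Möbius inversion, the masses depend linearly on the beliefs. They therefore remain positive, and they still sum to 1. The result is a belief function with $e(\lambda)<1$. ∎
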